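\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathbb K}
\newcommand{\B}{\mathbf B}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\title{Dynamic Programming Under Total Variation Ambiguity:\\ A Short Proof by Clipping the Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the minimax dynamic programming theorem of Tzortzis, Charalambous and Charalambous for total variation ambiguity, in a corrected form. The spaces are Polish, the costs are bounded, and the nominal kernels are only Borel. We assume that strategies exist which are $\eps$-optimal from all histories at once and, for non-Markov models, that the value function is continuous in the current state.

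First, we solve the one-step maximization by clipping the pay-off from below at a quantile. The same quantile defines a nearly worst-case distribution by a formula which is measurable in the history. Second, we insert this formula into one backward induction, which serves both Markov and non-Markov models. No duality, compactness or measurable selection theorem is used. The resulting recursion holds for all radii. Its one-step cost equals the original oscillator seminorm expression exactly when the nominal mass of the set of minimizers is at least half the radius. Examples show that this condition cannot be dropped, and that optimality of a strategy at the initial time alone is not a sufficient hypothesis.
\end{abstract}

\section{Introduction}
A controller who distrusts a transition law may plan against every law within a given total variation distance of it. Tzortzis, Charalambous and Charalambous \cite{TCC} study this game on Polish spaces. Their main result, \cite[Theorems 3.7 and 3.8]{TCC}, is a dynamic programming recursion in which ambiguity adds a multiple of the oscillation of the value function to the nominal cost.\footnote{All references to \cite{TCC} are to its arXiv version.} A proof must evaluate the worst case in one step, and must show that the one-step problems combine to give the value of the game. In \cite{TCC} the first part is quoted from earlier work, and the second is argued by reconditioning, with a reference to the classical theory. Our objective is to prove both parts from basic measure theory.

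The value of the one-step problem is known. It is a mixture of the supremum and a conditional value-at-risk \cite{JG}, and it is derived by convex duality in \cite[Proposition 6.13]{KSW}. A recent alternative proof \cite[Appendix B.4]{CBDC} combines a decomposition of nearby measures with the dual representation of conditional value-at-risk. On finite alphabets the maximizer is the water-filling solution of \cite{CTLC}. It is obtained by exchange arguments in \cite{DB}, and is described through a threshold in \cite{JL}. Clipped value functions appear in the finite-state dual formulas of \cite{Iy,Shi}.

The passage to many steps is due to \cite{Iy,NE} for discrete models. On general spaces, the treatments in \cite{GHH,NSS,Ra} assume compact ambiguity sets and continuity properties of the model, and rest on maximum and measurable selection theorems. These assumptions are not available in the setting of \cite{TCC}. The nominal kernel need not be continuous, and on a non-compact space a total variation ball of positive radius is not tight.

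The simplification here is that one quantile does the work of both the duality argument and the selection argument. Clipping at the quantile makes the elementary oscillation bound sharp. Moving the mass below the quantile to a single point attains that bound up to $\eps$, and this construction is already a stochastic kernel. We claim no novelty for the one-step value, for the Neyman--Pearson device of splitting an atom at a quantile (compare \cite{HM}), or for verification by backward induction. The contribution is the short complete proof that they give together, and the corrections described next.

Section~\ref{s:max} treats the one-step problem. Section~\ref{s:dp} proves the finite horizon theorems and adds the discounted infinite horizon case. Section~\ref{s:ex} contains the counterexamples.

\subsection{Discussion of the Main Results}
Write $\osc(\ell)=\sup\ell-\inf\ell$ and $a\vee b=\max\{a,b\}$. Consider a Markov model with nominal kernels $Q^o_j$, radii $R_j\in[0,2]$ and bounded Borel costs. If uniformly $\eps$-optimal strategies exist (Assumption~\ref{A}), we prove that
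\begin{equation}\label{main}
V_j(x)=\inf_{u\in\U_j(x)}\Big\{\alpha^jf_j(x,u)+\int (V_{j+1}\vee t)\,dQ^o_{j+1}(\cdot|x,u)
+\frac{R_{j+1}}2\osc(V_{j+1}\vee t)\Big\},
\end{equation}
where $t=t_j(x,u)$ is the quantile of order $R_{j+1}/2$ of $V_{j+1}$ under $Q^o_{j+1}(\cdot|x,u)$. The same recursion holds for non-Markov models under the continuity hypothesis of \cite{TCC}. We also obtain the maximizing distribution, the sufficiency of Markov strategies in Markov models, and the total pay-off. Two points in the statement of \cite{TCC} need care.

\emph{(a) The mass condition.} The recursion in \cite{TCC} is \eqref{main} without the clipping, and with the radius of the transition from $j$ to $j+1$ printed as $R_j$. The maximizer given there presupposes that
\begin{equation}\label{mass}
Q^o_{j+1}\big(\{V_{j+1}=\inf V_{j+1}\}\,\big|\,x,u\big)\ \ge\ R_{j+1}/2 .
\end{equation}
We show that removing the clipping leaves the expression in braces unchanged if and only if \eqref{mass} holds. So if \eqref{mass} is read as a hypothesis, the original recursion is a special case of \eqref{main}. Without that hypothesis it is false (Section~\ref{s:ex1}).

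\emph{(b) The meaning of an optimal policy.} The theorems of \cite{TCC} assume that an optimal policy exists. In the dynamic programming sense, this is a strategy which attains the value at every time and history, and Assumption~\ref{A} is weaker than that. If it means only a minimizer of the total pay-off, the theorems are false even under \eqref{mass} (Section~\ref{s:ex2}). For Markov models with countable state or control spaces, no existence hypothesis is needed (Remark~\ref{r:auto}).

\section{Maximization over a Total Variation Ball}\label{s:max}
Let $\mu$ be a probability measure on a Polish space $\Sigma$. For $R\in[0,2]$, let $\B_R(\mu)$ be the set of probability measures $\nu$ with $\|\nu-\mu\|_{TV}=|\nu-\mu|(\Sigma)\le R$. For bounded Borel $\ell$ put
\[
L_R(\ell,\mu)=\sup_{\nu\in\B_R(\mu)}\int\ell\,d\nu .
\]
In this section $\ell\ge0$, $r=R/2$, $M=\sup\ell$ and $m=\inf\ell$. The quantile
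\[
t=\min\big\{s\ge0:\ \mu\{\ell\le s\}\ge r\big\}\in[0,M]
\]
satisfies $\mu\{\ell<t\}\le r\le\mu\{\ell\le t\}$. Hence $\theta=(r-\mu\{\ell<t\})/\mu\{\ell=t\}$ lies in $[0,1]$, with the convention $0/0=0$. Define
\begin{equation}\label{nu}
\sigma=\big(\mathbf 1_{\{\ell<t\}}+\theta\,\mathbf 1_{\{\ell=t\}}\big)\mu,
\qquad \nu_z=\mu-\sigma+r\delta_z\quad(z\in\Sigma).
\end{equation}
Thus $\nu_z$ moves the cheapest mass $r$ of $\mu$ to the point $z$. Since $0\le\sigma\le\mu$ and $\sigma(\Sigma)=r$, we have $\nu_z\in\B_R(\mu)$.

\begin{lemma}\label{l:one}
Let $\varphi=\ell\vee t$.

1) For every $z\in\Sigma$,
\begin{equation}\label{value}
L_R(\ell,\mu)=\int\varphi\,d\mu+r\osc(\varphi)=\int\ell\,d\nu_z+r\big(M-\ell(z)\big).
\end{equation}

2) $L_R(\ell,\mu)\le\int\ell\,d\mu+r\osc(\ell)$, with equality if and only if $\mu\{\ell=m\}\ge r$. If equality holds and $\ell(z)=M>m$, then
\begin{equation}\label{masses}
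\nu_z\{\ell=M\}=\mu\{\ell=M\}+r,\quad \nu_z\{\ell=m\}=\mu\{\ell=m\}-r,\quad \nu_z=\mu\ \text{ on }\{m<\ell<M\}.
\end{equation}
\end{lemma}

\begin{proof}
1) Let $c=(\sup\varphi+\inf\varphi)/2$, so that $|\varphi-c|\le\osc(\varphi)/2$. For $\nu\in\B_R(\mu)$,
\[
\int\ell\,d\nu\le\int\varphi\,d\mu+\int(\varphi-c)\,d(\nu-\mu)
\le\int\varphi\,d\mu+r\osc(\varphi)\le\int\varphi\,d\mu+r(M-t).
\]
On the other hand, $\varphi=\ell$ almost everywhere for $\mu-\sigma$, and $\varphi=t$ almost everywhere for $\sigma$. Therefore
\[
\int\ell\,d\nu_z=\int\varphi\,d\mu+r\big(\ell(z)-t\big).
\]
Letting $\ell(z)$ approach $M$ shows that the last two upper bounds both equal $L_R(\ell,\mu)$, and \eqref{value} follows.

2) By \eqref{nu} and \eqref{value}, $L_R(\ell,\mu)=\int\ell\,d\mu+r\osc(\ell)-\int(\ell-m)\,d\sigma$. The last integral is non-negative, and vanishes exactly when $\sigma$ is carried by $\{\ell=m\}$. This forces $\mu\{\ell=m\}\ge r$. Conversely, that inequality gives $t\le m$, so $\sigma$ is carried by $\{\ell=m\}$. Then \eqref{masses} is read off from \eqref{nu}.
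\end{proof}

We now let $\ell$ and $\mu$ depend on a parameter, which will be the past of the process.

\begin{lemma}\label{l:ker}
Let $\mu_k$ be a stochastic kernel on $\Sigma$ given $k$ in a Borel space, and let $\ell_k(z)\ge0$ be bounded and Borel in $(k,z)$. Suppose that each $\ell_k$ is continuous, or that $\ell_k$ does not depend on $k$. Then $L_R(\ell_k,\mu_k)$ is Borel in $k$, and for each $\eps>0$ there is a stochastic kernel $Q(\cdot|k)\in\B_R(\mu_k)$ with $\int\ell_k\,dQ(\cdot|k)\ge L_R(\ell_k,\mu_k)-\eps$ for all $k$.
\end{lemma}

\begin{proof}
There is a sequence $(z_i)$ with $M(k)=\sup_i\ell_k(z_i)$ for all $k$: take a dense sequence in the first case and a maximizing one in the second. So $M(k)$ is Borel, and so is $z(k)$, the first $z_i$ with $\ell_k(z_i)>M(k)-\eps$. Integrating a bounded Borel function of $(k,z)$ against a kernel gives a Borel function of $k$. Since $\{k:t(k)\le s\}=\{k:\mu_k\{\ell_k\le s\}\ge r\}$ for $s\ge0$, it follows that $t(k)$ is Borel, and then so is $\theta(k)$. Hence \eqref{nu} with $z=z(k)$ defines a kernel $Q$, and \eqref{value} gives both claims.
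\end{proof}

\section{Minimax Control Under Total Variation Ambiguity}\label{s:dp}
\subsection{Ambiguity Class and Pay-Off}
The state spaces $\X_0,\dots,\X_n$ and control spaces $\U_0,\dots,\U_{n-1}$ are Polish. The sets $\U_j(x)\subseteq\U_j$ of feasible controls are non-empty, and $\K_j=\{(x,u):u\in\U_j(x)\}$ is Borel. Put $\K_{0,j}=\K_0\times\dots\times\K_j$, $H_0=\X_0$ and $H_{j+1}=\K_{0,j}\times\X_{j+1}$. We write $y\in H_j$ for a history, $x_j$ for its last state, and $k=(y,u)\in\K_{0,j}$. The costs $f_j$ on $\K_j$ and $h_n$ on $\X_n$ are bounded, non-negative and Borel, and $\alpha\in(0,1)$.

A \emph{strategy} $g$ is a sequence of Borel maps $g_j:H_j\to\U_j$ with $g_j(y)\in\U_j(x_j)$. We are given a nominal initial law $Q^o_0$, nominal Borel kernels $Q^o_{j+1}$ on $\X_{j+1}$ given $\K_{0,j}$, and radii $R_j\in[0,2]$. A sequence $Q=(Q_0,\dots,Q_n)$ of the same kind is \emph{admissible} if $Q_0\in\B_{R_0}(Q^o_0)$ and $Q_{j+1}(\cdot|k)\in\B_{R_{j+1}}(Q^o_{j+1}(\cdot|k))$ for all $j$ and $k$. A strategy is \emph{Markov} if each $g_j$ depends only on $x_j$. Kernels are \emph{Markov} if each $Q_{j+1}$ depends only on $(x_j,u)$.

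The expected cost-to-go is the Borel function on $H_j$ given by $J_n^{g,Q}=\alpha^nh_n(x_n)$ and
\begin{equation}\label{J}
J_j^{g,Q}(y)=\alpha^jf_j(x_j,g_j(y))+\int J_{j+1}^{g,Q}(k,z)\,Q_{j+1}(dz|k),\qquad k=(y,g_j(y)).
\end{equation}
It involves only $g_j,\dots,g_{n-1}$ and $Q_{j+1},\dots,Q_n$. With $Q$ ranging over admissible sequences, the value function and the total pay-off are
\[
V_j(y)=\inf_g\sup_QJ_j^{g,Q}(y),\qquad J^*=\inf_g\sup_Q\int J_0^{g,Q}\,dQ_0 .
\]

\begin{assumption}\label{A}
For each $j$ and $\eps>0$ there is a strategy $g$ which is $\eps$-optimal at time $j$, meaning that $J_j^{g,Q}\le V_j+\eps$ on $H_j$ for all admissible $Q$.
\end{assumption}

\subsection{Finite Horizon Feedback Control Model}

\begin{theorem}\label{t:fb}
Let Assumption~\ref{A} hold, and let $\ell_k=V_{j+1}(k,\cdot)$ be continuous for all $j<n$ and $k\in\K_{0,j}$. Put $\mu_k=Q^o_{j+1}(\cdot|k)$.

1) Each $V_j$ is Borel, $V_n=\alpha^nh_n$, and
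\begin{equation}\label{dp}
V_j(y)=\inf_{u\in\U_j(x_j)}q_j(y,u),\qquad q_j(k)=\alpha^jf_j(x_j,u)+L_{R_{j+1}}(\ell_k,\mu_k).
\end{equation}

2) With $t(k)$ the quantile of order $R_{j+1}/2$ of $\ell_k$ under $\mu_k$,
\begin{equation}\label{clip}
q_j(k)=\alpha^jf_j(x_j,u)+\int\big(\ell_k\vee t(k)\big)\,d\mu_k+\frac{R_{j+1}}2\osc\big(\ell_k\vee t(k)\big).
\end{equation}
This remains true with $\ell_k$ in place of $\ell_k\vee t(k)$ if and only if $\mu_k\{\ell_k=\inf\ell_k\}\ge R_{j+1}/2$.

3) If $\ell_k$ attains its supremum at $z$, then the measure $Q^*_{j+1}(\cdot|k)=\nu_z$ of \eqref{nu} is a maximizer, that is, $q_j(k)=\alpha^jf_j(x_j,u)+\int\ell_k\,dQ^*_{j+1}(\cdot|k)$. If also $\ell_k$ is non-constant and the condition in 2) holds, this measure satisfies \eqref{masses}.

4) $J^*=\sup\{\int V_0\,dQ_0:Q_0\in\B_{R_0}(Q^o_0)\}$.
\end{theorem}

The relations \eqref{masses} are the description of the maximizer in \cite{TCC}. For a positive radius, no probability measure satisfies them unless all the conditions in 3) hold.

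\begin{proof}
1) We prove \eqref{dp} by backward induction, along with the following claim.
\begin{quote}
$(C_j)$\quad $V_j$ is Borel, and for each $\eps>0$ there is an admissible $Q$ such that $J_j^{g,Q}\ge V_j-\eps$ on $H_j$ for all $g$.
\end{quote}
Claim $(C_n)$ is trivial. Assume $(C_{j+1})$. By Lemma~\ref{l:ker}, $q_j$ is Borel. Take $Q$ from $(C_{j+1})$ and replace $Q_{j+1}$ by the kernel of that lemma, which does not affect $J_{j+1}^{g,Q}$. Then \eqref{J} gives
\begin{equation}\label{low}
J_j^{g,Q}(y)\ge q_j(y,g_j(y))-2\eps\qquad\text{for all $g$ and $y$.}
\end{equation}
Hence $V_j(y)\ge\inf_uq_j(y,u)$. Conversely, fix $(y,u)\in\K_{0,j}$. Take $g$ which is $\eps$-optimal at time $j+1$, and change $g_j$ at the single point $y$ so that $g_j(y)=u$. By \eqref{J}, $J_j^{g,Q'}(y)\le q_j(y,u)+\eps$ for every admissible $Q'$. So $V_j(y)\le q_j(y,u)$, which proves \eqref{dp}.

The inequality in $(C_j)$ now follows from \eqref{dp} and \eqref{low}. Moreover, if $g$ is $\eps$-optimal at time $j$, the same two relations give
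\begin{equation}\label{sand}
V_j(y)\le q_j(y,g_j(y))\le V_j(y)+3\eps\qquad\text{for all }y.
\end{equation}
Thus $V_j$ is a uniform limit of Borel functions, and $(C_j)$ holds.

2), 3) These are Lemma~\ref{l:one} for the pair $(\ell_k,\mu_k)$.

4) Assumption~\ref{A} at time $0$ gives ``$\le$''. Claim $(C_0)$ gives ``$\ge$'', because $J_0^{g,Q}$ does not involve $Q_0$.
\end{proof}

\subsection{Finite Horizon Markov Control Model}

\begin{theorem}\label{t:mk}
Let Assumption~\ref{A} hold and let the nominal kernels be Markov. No continuity is assumed.

1) $V_j$ depends only on $x_j$, and all conclusions of Theorem~\ref{t:fb} hold. In particular \eqref{main} holds. If $V_{j+1}$ attains its supremum, $Q^*_{j+1}$ can be taken to be a Markov kernel.

2) The functions $V_j$ are unchanged if the strategies, the admissible kernels, or both, are restricted to be Markov.

3) If some strategy attains $V_j(y)$ for all $j$ and $y$, then a Markov strategy does.
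\end{theorem}

\begin{proof}
1) Add to $(C_j)$ that $V_j$ depends only on $x_j$ and that $Q$ is Markov. In the induction step $\ell_k=V_{j+1}$ does not depend on $k$, so the second case of Lemma~\ref{l:ker} applies, with parameter $(x_j,u)$. The new kernel and $q_j$ depend only on $(x_j,u)$, and \eqref{dp} carries the added claim to time $j$. In $Q^*_{j+1}$, one point $z$ serves for all $(x_j,u)$.

2) For each $j$ take $g_j$ as in \eqref{sand}. Fix any $\bar k\in\K_{0,j-1}$ and put $\gamma_j(x)=g_j(\bar k,x)$, with $\gamma_0=g_0$. Then $\gamma$ is a Markov strategy and $q_j(x,\gamma_j(x))\le V_j(x)+3\eps$. Backward induction in \eqref{J} gives $J_j^{\gamma,Q}\le V_j+3(n-j)\eps$ for all admissible $Q$. The Markov kernels in $(C_j)$ give the matching lower bound.

3) For such a strategy, letting $\eps\to0$ in \eqref{sand} gives $q_j(y,g_j(y))=V_j(y)$. Now repeat 2) with $\eps=0$.
\end{proof}

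\begin{remark}\label{r:auto}
The proof of \eqref{dp} at time $j$ uses Assumption~\ref{A} only at later times. Suppose that $q_j$ has a feasible Borel $\eps$-minimizer. Using it at time $j$, followed by a strategy which is $\eps$-optimal at time $j+1$, is $2\eps$-optimal at time $j$. In view of \eqref{sand}, the assumption therefore amounts to the existence of Borel $\eps$-minimizers in the recursion. It can be omitted from both theorems when the control spaces are countable: choose the first feasible control within $\eps$ of the infimum. It can also be omitted from Theorem~\ref{t:mk} when the state spaces are countable, since every function of the state is then Borel.
\end{remark}

\subsection{Infinite Horizon Markov Control Model}
Let the Markov data $\X,\U(\cdot),f,Q^o,R$ be independent of time. For $v$ in the Banach space $BM(\X)$ of bounded Borel functions with the supremum norm, put
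\[
(Tv)(x)=\inf_{u\in\U(x)}\big\{f(x,u)+\alpha L_R\big(v,Q^o(\cdot|x,u)\big)\big\}.
\]
For $v\ge0$, Lemma~\ref{l:one} writes this in the clipped form \eqref{main}. The following is the counterpart of \cite[Lemma 3.12 and Theorem 3.13]{TCC}.

\begin{theorem}
Suppose that $T$ maps $BM(\X)$ into itself.

1) $T$ is an $\alpha$-contraction. It has a unique fixed point $v_\infty$, which is non-negative, and $T^iv\to v_\infty$ uniformly for every $v\in BM(\X)$.

2) If the infimum defining $Tv_\infty$ has a feasible Borel $\eps$-minimizer for each $\eps>0$, then
\[
v_\infty(x)=\inf_g\sup_Q\E_x^{g,Q}\sum_{j\ge0}\alpha^jf(x_j,u_j).
\]
\end{theorem}

As in Remark~\ref{r:auto}, both hypotheses hold if the state space or the control space is countable.

\begin{proof}
1) For every probability measure $\nu$ we have $|\int v\,d\nu-\int w\,d\nu|\le\|v-w\|$, and this bound survives suprema and infima. Apply Banach's fixed point theorem, and note that $T^i0\ge0$.

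2) Put $D_j=f(x_j,u_j)+\alpha v_\infty(x_{j+1})-v_\infty(x_j)$, so that $\sum_j\alpha^jD_j=\sum_j\alpha^jf(x_j,u_j)-v_\infty(x_0)$. If the kernel of Lemma~\ref{l:ker} for $v_\infty$ is used at every step, then $\E D_j\ge-\eps$ under every strategy. If the $\eps$-minimizer is used at every step, then $\E D_j\le\eps$ under every admissible $Q$. Sum over $j$ with weights $\alpha^j$ and let $\eps\to0$.
\end{proof}

\section{Examples}\label{s:ex}
The examples justify points (a) and (b) of the introduction, and are not used in the proofs. Their costs and value functions are bounded and continuous, as \cite{TCC} requires. Unspecified spaces are single points.

\subsection{The Clipping Cannot Be Omitted}\label{s:ex1}
Take $n=1$, $f_0=0$, $\X_1=\{0,1\}$, $h_1(z)=z$, $Q_1^o=\delta_1$ and $R_0=R_1=R>0$. The nominal law is already the worst, so $V_0=\alpha$. This agrees with \eqref{main}, where $t=\alpha$. The unclipped recursion gives $\alpha(1+R/2)$, which exceeds every possible cost.

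\subsection{Optimality for the Total Pay-Off Is Not Enough}\label{s:ex2}
\emph{The recursion can fail.} There is a Borel set $S\subseteq[0,1]^2$ whose vertical sections are all non-empty, but which contains the graph of no Borel function from $[0,1]$ to $[0,1]$. This classical fact goes back to Novikov; see \cite{Bl} for an example, which a Borel isomorphism carries to the unit square.

Take $n=2$, $f_0=f_1=0$, $\X_1=[0,1]\cup\{2\}$, $\U_1(x)=[0,1]$, $\X_2=\{0,1\}$, $h_2(z)=z$, $Q^o_1=\delta_0$, $R_1=2$ and $R_2=0$. Let $Q^o_2(\{1\}|x,u)$ be $0$ on $S$, $1$ on $[0,1]^2\setminus S$, and $1/2$ for $x=2$. Constant controls show that $V_1=0$ on $[0,1]$, while $V_1(2)=\alpha^2/2$. So $V_1$ is continuous, \eqref{mass} holds at both steps, and the recursion predicts $V_0=\alpha^2/2$.

However, for each strategy there is an $x\in[0,1]$ with $(x,g_1(x))\notin S$, and $Q_1=\delta_x$ is admissible. Every strategy thus has worst-case total pay-off $\alpha^2$. All strategies are optimal for the total pay-off, and $V_0=\alpha^2$.

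\medskip
\emph{An optimal Markov strategy can fail to exist.} Take $n=2$, $\X_0=\U_1(x)=\{1,2,\dots\}$, $\X_1=\{0,1,2,\dots\}$ and $f_0=h_2=0$. Let $f_1(0,u)=1/u$, and $f_1(i,u)=1/i$ for $i\ge1$. Let $Q^o_0\{i\}=2^{-i}$, $R_0=0$, $Q^o_1(\cdot|i)=(\delta_0+\delta_i)/2$ and $R_1=1$.

Suppose a strategy uses the control $a_i$ after $(x_0,x_1)=(i,0)$. By Lemma~\ref{l:one}, its worst-case cost from $x_0=i$ is $\frac\alpha2\big(1+\max\{1/i,1/a_i\}\big)$. It therefore minimizes the total pay-off exactly when $a_i\ge i$ for all $i$. The choice $a_i=i$ does so. No Markov strategy does, since its $a_i$ cannot depend on $i$.

\section{Conclusions}
For bounded costs, the oscillator seminorm formula of \cite{TCC} becomes exact at every radius once the value function is clipped at a quantile. The same quantile yields an explicit Borel kernel which is nearly worst-case. Given uniformly $\eps$-optimal strategies, and continuity in the state for non-Markov models, one backward induction then proves the recursion. The original form is recovered under the mass condition \eqref{mass}.

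\end{document}
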